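# How Many Labels Does a Curve Cost? The Annotation Complexity of Precision Under Arbitrary Order Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Measuring the precision of a massive machine-generated resource requires human annotation. Sabharwal and Sedghi showed that, for one ranking whose quality decreases with rank, logarithmically many annotations give the whole precision curve. We characterize the cost of the general problem. The assumption may be any partial order on groups of items, with or without slack. The target may be any family of precision metrics, such as the curves of exponentially many rankings. Let $D$ be the counting lower bound: the information needed to describe the answer, divided by the information that one annotation can carry. For every $\theta>0$, we prove that $O(D^{1+\theta})$ adaptively chosen annotations suffice, at a constant-factor loss in accuracy. The constants depend on $\theta$ alone, and the statement is false for $\theta=0$. We also give a convex programming method, LAURA, that estimates $M$ metrics with $O(\log M)$ times the optimal number of annotations, again up to a constant factor in accuracy.

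## 1 INTRODUCTION

Users of a large knowledge base or paraphrase collection rarely keep all of it. They select items by confidence and need to know the precision of their selection. A precision-recall (PR) curve answers this question for every threshold on one score. Sabharwal and Sedghi (2017) showed that monotonicity makes this curve cheap. It is described by its values at logarithmically many ranks, and their method PAULA recovers it from logarithmically many annotations.

Real resources have more structure than one ranked list. Items carry several scores. A score may be comparable only within one relation type, and monotonicity may hold only approximately. Users also filter and re-rank items in their own ways. Each combination of assumption and target appears to need its own method and analysis. We ask whether the connection behind PAULA holds in general: *if the result of an evaluation has a short description, can it be obtained with correspondingly few annotations?*

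We show that the answer is yes for every assumption made of statements such as "this group of items is at least as precise as that one, up to a given slack", and for every family of linear metrics. Let $Q(\epsilon)$ be the least number of annotations that estimates all the metrics within $\epsilon$. Let $D(t)$ be the maximum of $\ln|G|/\gamma^2$ over sets $G$ of scenarios in which any two differ by at least $t$ in some metric, but by at most $\gamma$ in the precision of each group. Our main result (Theorem 2) is that, for every $\theta>0$,

$$\tfrac14 D(5\epsilon)\ \le\ Q(\epsilon)\ \le\ C_\theta\, D(\epsilon/C_\theta)^{1+\theta}.$$

The constant $C_\theta$ does not depend on the size of the resource, the assumption, or the metrics. The cost of the best adaptive evaluation can therefore be found by counting, without designing an algorithm. The constant must grow as $\theta\to0$ (Theorem 3).

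The key observation is that order assumptions are preserved by coordinatewise maxima and minima. If uncertainty about the resource is spread thinly over its groups, many independent scenarios can be pooled into one valid scenario. They then share a single description, so each accounts for only a small part of its length. As annotations become less informative, the amount left to learn thus shrinks at nearly the same rate.

The algorithm behind Theorem 2 is not computationally efficient. For an explicit list of $M$ metrics, we give a method based on convex programming, called LAURA for *Lower And Upper Reweighted Affine bounds*. It uses $O(\log M)$ batches, each no larger than $Q(\epsilon)$ (Theorem 1).

We give two applications. For noiseless labels and fixed accuracy, item annotations are nearly as powerful as arbitrary yes/no questions about the resource. For $d\ge2$ scores with $n$ levels each, the precision curves of all monotone ways of combining the scores cost $(\log n)^{d-1+o(1)}$ annotations in total.

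### 1.1 RELATED WORK

Sabharwal and Xue (2018) improve on PAULA with an adaptive method that needs $O(\log\log N)$ precision queries for a list of length $N$ whose precision is bounded below. Both papers treat one ranking. In information retrieval, Aslam et al. (2006) and Schnabel et al. (2016) design sampling distributions that reduce the variance of chosen metrics.

Linial and Saks (1985a,b) prove the closest earlier theorem. An unknown monotone $0/1$ labeling of any partial order can be identified with a number of queries logarithmic in the number of such labelings. We extend this principle, with a loss in the exponent, to noisy labels and arbitrary approximate linear summaries. The difficulty is that a summary can be far shorter than the labeling, so most of the labeling must remain unknown.

Hu et al. (2022) characterize a related estimation problem by metric entropy, up to powers of $1/\epsilon$. Their samples come passively from a fixed distribution, and their test functions are bounded. Precision at small ranks gives very large test functions, and our annotations are chosen adaptively.

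Foster et al. (2021) and Chen et al. (2024) study general interactive problems. Their upper bounds multiply an exploration term by an estimation or covering term, which for convex classes leaves a polynomial gap to the lower bounds. We reduce the gap to an arbitrarily small power for order assumptions.

Several of our tools come from earlier work. The lower bound is the standard Fano argument with local packings (see Yang and Barron, 1999). Querying for information about a compressed target follows Russo and Van Roy (2018) and Arumugam and Van Roy (2021). Pooling is inspired by Gilmer's (2022) study of unions of independent random sets and its use by Brakensiek and Guruswami (2025). LAURA combines affine estimators (Donoho, 1994; Juditsky and Nemirovski, 2009), the two-point bound of Chernoff (1959), and reweighting as in boosting (Freund and Schapire, 1997).

## 2 PRELIMINARIES

The items of a resource are divided into **cells** $1,\dots,N$. A cell may be a single item, a window of consecutive ranks, or all items with given scores. The **local precision** $f_i\in[0,1]$ is the unknown fraction of correct items in cell $i$. An **assumption** is a known set $\mathcal F\subseteq[0,1]^N$ containing $f$.

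Annotating cell $i$ returns an independent bit with mean $f_i$, such as the label of a uniformly drawn item of the cell. Upper bounds in this model hold for fixed labels and cells of any size. Lower bounds describe very large cells or noisy annotators. Section 5.1 covers noiseless annotation of individually chosen items.

A **metric** is a vector $a\in\mathbb R^N$ with $\|a\|_1\le1$, and its value is $\langle a,f\rangle$. The precision of a union of cells is a metric whose vector is a probability vector. A precision curve is a nested family of these. We fix a possibly infinite family $\mathcal A$ of metrics, containing at least one probability vector, and write

$$\|u\|=\sup_{a\in\mathcal A}|\langle a,u\rangle|\ \le\ \|u\|_\infty .$$

**Definition 1.** *The **annotation complexity** $Q(\epsilon)$ is the least $q$ for which some randomized adaptive algorithm, using at most $q$ annotations, estimates all metrics simultaneously within $\epsilon$ with probability at least $9/10$, for every $f\in\mathcal F$.*

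When precision is at least $p_{\min}$, additive error $\epsilon p_{\min}$ gives relative error $\epsilon$ in precision and yield, and hence approximates the PR curve.

### 2.1 LOWER BOUNDS: COUNTING OUTCOMES

A set $G\subseteq\mathcal F$ is **$t$-separated** if $\|g-g'\|\ge t$ for all distinct $g,g'\in G$. Its **width** is $\sup_{g,g'\in G}\|g-g'\|_\infty$.

**Definition 2.** *The **counting bound** at scale $t$ is*

$$D(t)=\sup\left\{\frac{\ln|G|}{\operatorname{width}(G)^2}\ :\ G\subseteq\mathcal F\text{ is $t$-separated},\ |G|\ge2\right\}.$$

Identifying a member of $G$ takes $\ln|G|$ nats, while a noisy annotation supplies $O(\operatorname{width}(G)^2)$ nats. This gives the following bound. All proofs appear in the Appendix.

**Lemma 1.** *If $\mathcal F$ is convex and contains the constant vector $1/2$, then $Q(\epsilon)\ge D(5\epsilon)/4$.*

## 3 PRECISION WITH $O(Q\log M)$ ANNOTATIONS

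In this section $|\mathcal A|=M$ is finite, and $\mathcal F$ is any compact convex set containing the constant vector $1/2$. This includes both the weak and the strong monotonicity of Sabharwal and Sedghi (2017), which are systems of linear inequalities.

We bracket each metric between two affine functions that are cheap to estimate, and require the brackets to be narrow only on average. Given a probability vector $\omega$ on $\mathcal A$ and $\alpha>0$, the program $\mathrm P(\omega,\alpha)$ minimizes $\sum_i x_i$ over $x\ge0$ and affine functions $L_a,U_a$ ($a\in\mathcal A$), subject to:

- **(P1)** $L_a(g)\le\langle a,g\rangle\le U_a(g)$ for all $a\in\mathcal A$ and $g\in\mathcal F$.
- **(P2)** $\sum_a\omega_a\,(U_a(g)-L_a(g))\le2\alpha$ for all $g\in\mathcal F$.
- **(P3)** Each $L_a$ and $U_a$, written as $c+\langle b,\cdot\rangle$, has $\sum_i b_i^2/x_i\le\alpha^2$.

Here $0/0=0$, and $x_i=0$ forces $b_i=0$. If $\mathcal F$ is given by linear inequalities, linear programming duality makes this a second-order cone program of polynomial size.

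> **Algorithm 1** LAURA
>
> **input** $\mathcal F,\mathcal A,\epsilon,\delta$
>
> 1. Set $\alpha=5\epsilon$, $B=\lceil9\ln(2M/\delta)\rceil$, and $k_a=0$ for all $a$.
> 2. **repeat** $B$ times:
>    - Solve $\mathrm P(\omega,\alpha)$ with $\omega_a\propto2^{-k_a}$. Put $X=\sum_ix_i$ and $n=\lceil X\rceil$.
>    - Draw cells $i_1,\dots,i_n$ independently from $x/X$ and obtain annotations $y_1,\dots,y_n$.
>    - Form $\hat L_a,\hat U_a$ by estimating each $c+\langle b,f\rangle$ as $c+\frac Xn\sum_s b_{i_s}y_s/x_{i_s}$ (as $c$ if $X=0$).
>    - For each $a$ with $|\hat U_a-\hat L_a|\le16\alpha$, store $(\hat L_a+\hat U_a)/2$ and increase $k_a$ by one.
>
> **output** for each $a$, a median of its stored values (zero if there are none)

Although each batch is non-adaptive, it costs no more than the best adaptive algorithm.

**Lemma 2.** *For every $\omega$, the optimum of $\mathrm P(\omega,5\epsilon)$ is at most $Q(\epsilon)$.*

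Reweighting ensures that every metric gets a narrow bracket in most batches, which yields:

**Theorem 1 (LAURA).** *Algorithm 1 uses $\lceil9\ln(2M/\delta)\rceil$ batches of at most $Q(\epsilon)$ annotations each. For every $f\in\mathcal F$, with probability at least $1-\delta$, it estimates all metrics within $90\epsilon$.*

This theorem does not tell us how large $Q$ is. Moreover, $\log M$ can be comparable to $N$ when we evaluate a rich class of rankings. The next section addresses both issues.

## 4 PRECISION WITH $O(D^{1+\theta})$ ANNOTATIONS

### 4.1 ORDER ASSUMPTIONS

**Definition 3.** *An **order assumption** is a set*

$$\mathcal F=\{f\in[0,1]^N:\ f_i\le f_j+s_{ij}\ \text{ for all } i,j\},\qquad s_{ij}\in[0,\infty].$$

Slacks in $\{0,\infty\}$ express monotonicity along any partial order, including the empty one. For example, strong monotonicity implies such an order between sufficiently distant windows of a ranking. Positive slacks express approximate monotonicity and Lipschitz conditions.

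The inequalities in Definition 3 hold for constant vectors. They are preserved by convex combinations, by adding a constant vector, and by coordinatewise maxima and minima. They are therefore also preserved by the coordinatewise median, written $\operatorname{med}$, of an odd number of vectors. We use no other properties.

### 4.2 SETUP

Fix an order assumption, a scale $t\in(0,1/2]$, and an integer $R\ge1$. Let

$$D=D(t),\qquad \Lambda=2D,\qquad K=\Lambda^{3/(2R)},\qquad \sigma_0=K^{-R}=\Lambda^{-3/2}.$$

The constant vectors $0$ and $t$ are $t$-separated, so $\Lambda\ge t^{-2}\ge4$. Taking maximal separated subsets gives the following fact.

**Covering property.** *Every subset of $\mathcal F$ of width at most $\gamma$ is covered by at most $e^{D\gamma^2}$ balls of $\|\cdot\|$-radius $t$.*

The **spread** of a random vector is $\operatorname{spr}(g)=\max_i\sqrt{\operatorname{Var}g_i}$. Random variables in the lemmas below take finitely many values. Mutual information $I$ is measured in nats.

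### 4.3 SHORT DESCRIPTIONS

Our aim is to describe the metrics of any random $g\in\mathcal F$ of spread $\sigma$ using roughly $D\sigma^2$ nats. The first step pools $g$ with $T-1$ independent copies. It splits $g$ into a part of small width and the conditional mean of a message that carries little information. The variable $S$ represents messages already sent.

**Lemma 3 (Pooling).** *Let $(g,S)$ be random, with $g\in\mathcal F$ and $\operatorname{spr}(g)\le\sigma$. Suppose that, given each value of $S$, the possible values of $g$ have width at most $\gamma$. For each integer $T\ge2$ there are a constant $c\in\mathbb R^N$, a function $\phi=\phi(g)\in\mathcal F$, and a random $V\in\mathcal F$ such that, with $\psi=\mathbb E[V\mid g,S]$:*

*(a) $\|g+c-\phi-2\psi\|\le4t$ always.*

*(b) $\operatorname{spr}(\phi),\operatorname{spr}(\psi)\le\sigma$, and the values of $\phi$ have width at most $2\sigma\sqrt T$.*

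*(c) $I(V;g\mid S)\le D\gamma^2/T$.*

*(d) Given each value of $(g,S)$, the spread of $V$ is at most $\gamma+\sigma\sqrt T$.*

The first consequence replaces a union bound over cells or metrics. It is the reason that neither $N$ nor $M$ appears in the main theorem.

**Lemma 4.** *If $g\in\mathcal F$ is random and $\operatorname{spr}(g)\le\sigma_0$, then $\mathbb E\|g-\mathbb Eg\|\le12t$.*

Repeated draws of $V$ locate $\psi$ within a smaller width. Iterating this step gives the description we want.

**Lemma 5 (Compression).** *There is $\Gamma=O(R^3DK^4\ln\Lambda)$, with an absolute implied constant, for which the following holds. Let $\sigma\ge\sigma_0$, and let $g\in\mathcal F$ be random with $\operatorname{spr}(g)\le\sigma$. Then there are a random variable $Z$ and a vector $\hat g=\hat g(Z)\in\mathbb R^N$ with*

$$I(Z;g)\le\Gamma\sigma^2,\qquad \mathbb E\|g-\hat g\|\le6\cdot3^R\,t.$$

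### 4.4 CHOOSING ANNOTATIONS

Suppose for now that $f$ is drawn from a known prior. Write $h$ for the history of annotations. Learning about a short description is cheap in the following sense.

**Lemma 6.** *Let $(f,Z)$ have a known joint law, with annotations depending on $Z$ only through $f$. Keep annotating any cell $i$ with*

$$\operatorname{Var}\big(\mathbb E[f_i\mid Z,h]\ \big|\ h\big)>\sigma^2$$

*until there is none. The expected number of annotations is at most $I(Z;f)/(2\sigma^2)$.*

Algorithm 2 alternates between Lemmas 5 and 6. The factors of $\sigma^2$ cancel, so every round has the same cost bound. The algorithm never observes $Z$ or the surrogates $f^{(r)}$. It uses only their joint law with $f$.

> **Algorithm 2** Compress and Annotate
>
> **input** a finitely supported prior on $\mathcal F$, and $t,R$
>
> 1. Let $f^{(0)}$ be the random variable $f$, and let $h$ be empty.
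> 2. **for** $r=0$ to $R-1$:
>    - Apply Lemma 5, with $\sigma=K^{-r}$, to the law of $f^{(r)}$ given $h$. Take the resulting $Z$ to be independent of $f$ given $(f^{(r)},h)$.
>    - Annotate as in Lemma 6 with $\sigma=K^{-r-1}$, extending $h$.
>    - Define $f^{(r+1)}=\mathbb E[f\mid Z,h]$.
>
> **output** $\mathbb E[f\mid h]$

The minimax theorem removes the prior. Together with Lemma 1, this gives our main result.

**Theorem 2 (Annotation complexity).** *For every $\theta\in(0,1]$ there is $C_\theta=e^{O(1/\theta)}$ such that, for every order assumption, every family of metrics, and every $\epsilon\in(0,1/10]$,*

$$\tfrac14D(5\epsilon)\ \le\ Q(\epsilon)\ \le\ C_\theta\,D(\epsilon/C_\theta)^{1+\theta}.$$

*More precisely, for $t,R,\Lambda$ as in Section 4.2 and an absolute constant $C$,*

$$Q(240\cdot6^Rt)\ \le\ C R^4\Lambda^{1+9/R}\ln\Lambda. \tag{1}$$

### 4.5 TIGHTNESS

Convexity alone does not give Theorem 2. Take $\mathcal F=\{f\ge0:\sum_if_i\le1\}$, with every $f_i$ as a metric. Rounding down to multiples of $t$ shows that $D(t)\le t^{-3}\ln(N+1)$. Yet distinguishing $0$ from an unknown unit vector takes $\Omega(N)$ annotations.

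The exponent cannot be lowered to $1$ either, even with extra polylogarithmic factors.

**Theorem 3.** *For every integer $R\ge4$ there are instances, indexed by $b\to\infty$, in which the order is a disjoint union of chains and*

$$D(2/R)=O_R(b^{R-1}),\qquad Q(1/10)=\Omega_R(b^R).$$

*In particular, Theorem 2 requires $C_\theta>R/20$ whenever $\theta\le1/R$.*

## 5 APPLICATIONS

### 5.1 APPLICATION: NOISELESS LABELS

Suppose that items have fixed labels, cells have arbitrary sizes, and an algorithm may annotate any item it chooses. Let local precision be monotone along a partial order. Let $H(t)$ be the logarithm of the size of the largest $t$-separated set of $0/1$ vectors in $\mathcal F$.

**Corollary 1.** *Let $\epsilon\le1/10$. Estimating all metrics within $\epsilon$ with probability $9/10$ requires at least $H(3\epsilon)/2$ questions, even if arbitrary yes/no questions about the labels are allowed. For every $\theta>0$, it can be done with*

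$$C'_\theta\big(H(\epsilon/C'_\theta)/\epsilon^3\big)^{1+\theta}$$

*item annotations, where $C'_\theta$ depends only on $\theta$.*

### 5.2 APPLICATION: SEVERAL CONFIDENCE SCORES

Let the cells have equal size and form the grid $[n]^d$. Each coordinate is a level of one score, with level $1$ the most confident. Assume that $f$ is non-increasing in each coordinate. As metrics, take the precisions of all nonempty *down-sets*, the sets closed under lowering coordinates. These include every threshold set of every monotone combination of the scores, even one chosen after annotation.

**Corollary 2.** *Fix $d$ and $\epsilon\le1/10$. As $n\to\infty$,*

$$Q(\epsilon)=\begin{cases}(\log\log n)^{1+o(1)}&d=1,\\ (\log n)^{d-1+o(1)}&d\ge2.\end{cases}$$

The case $d=1$ agrees with the rate of Sabharwal and Xue (2018). Given Theorem 2, the proof only counts outcomes.

## 6 CONCLUSION

Under any order assumption, the annotation cost of any family of precision metrics is determined by a counting bound, up to an arbitrarily small power and a constant factor in accuracy. For explicitly listed metrics, convex programming comes within a logarithmic factor of the optimal cost.

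These results are theoretical, and we have not optimized their constants. Two questions remain open. The best accuracy loss in Theorem 2 lies between $\Omega(1/\theta)$ and $e^{O(1/\theta)}$. We also do not know for which implicitly given families of metrics its bound can be attained in polynomial time.

## APPENDIX: PROOFS

### A.1 THE LOWER BOUND

**Proof of Lemma 1.** For $g\in\mathcal F$, put $\bar g=g/2+1/4$. This vector lies in $\mathcal F\cap[1/4,3/4]^N$. The Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, so for $g,m\in\mathcal F$,

$$\mathrm{kl}(\bar m_i,\bar g_i)\le\tfrac43(g_i-m_i)^2. \tag{2}$$

Let $G$ be $5\epsilon$-separated with width $\gamma$ and $|G|\ge2$. Run an optimal algorithm on $\bar g$ for uniform $g\in G$. The vectors $\bar g$ are more than $2\epsilon$ apart, so the output identifies $g$ with probability at least $9/10$.

By Fano's inequality, the information between $g$ and the transcript, including the algorithm's coins, is at least $0.9\ln|G|-0.326\ge0.42\ln|G|$. This information is at most the largest divergence between two transcript laws. By the chain rule and (2), that is at most $\frac43\gamma^2Q(\epsilon)$. Hence $Q(\epsilon)\ge\ln|G|/(4\gamma^2)$. ∎

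### A.2 LAURA

**Proof of Lemma 2.** Let $q=Q(\epsilon)$ and $\alpha=5\epsilon$, and fix $m\in\mathcal F$. Let $x_i$ be the expected number of annotations of cell $i$ when an optimal algorithm runs on $\bar m$. Then $\sum_ix_i\le q$. Write $\|u\|_x^2=\sum_ix_iu_i^2$.

If $g\in\mathcal F$ and $\|g-m\|\ge\alpha$, no output is accurate for both $\bar m$ and $\bar g$. Data processing, the chain rule and (2) give $\frac43\|g-m\|_x^2\ge\mathrm{kl}(0.9,0.1)>\frac43$. If $\|g-m\|=\lambda\alpha$ with $\lambda\ge1$, applying this to $m+(g-m)/\lambda$ gives $\|g-m\|_x\ge\lambda$. Thus

$$\|g-m\|\le\alpha+\alpha\|g-m\|_x\qquad\text{for all }g\in\mathcal F.$$

Let $b$ range over the compact convex set $\sum_ib_i^2/x_i\le\alpha^2$. By the minimax theorem,

$$\min_b\max_{g\in\mathcal F}\langle a-b,g-m\rangle=\max_{g\in\mathcal F}\big(\langle a,g-m\rangle-\alpha\|g-m\|_x\big)\le\alpha .$$

For a minimizing $b$, set $U_a(g)=\langle a,m\rangle+\alpha+\langle b,g-m\rangle$. The same construction for $-a$, negated, gives $L_a$. These functions satisfy (P1) and (P3), and $U_a(m)-L_a(m)=2\alpha$. By Cauchy–Schwarz, $\|b\|_1\le\alpha\sqrt q$, so their constant terms have absolute value at most $1+\alpha+\alpha\sqrt q$.

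Let $\mathcal C$ be the set of all $(x,L,U)$ that satisfy (P1), (P3), $\sum_ix_i\le q$, and this bound on constant terms. It is compact and convex, since $b_i^2/x_i$ is jointly convex and lower semicontinuous. We have shown that

$$\max_{m\in\mathcal F}\ \min_{\mathcal C}\ \sum_a\omega_a(U_a(m)-L_a(m))\le2\alpha.$$

The objective is affine in each of the two arguments. Exchanging the maximum and minimum gives a point of $\mathcal C$ satisfying (P2). ∎

**Proof of Theorem 1.** Lemma 2 bounds the batch sizes. Condition on the history before a batch. The estimates $\hat L_a,\hat U_a$ are unbiased for $L_a(f),U_a(f)$, and by (P3) they have variance at most $\alpha^2$. By (P1) and (P2), $\mathbb E\sum_a\omega_a|\hat U_a-\hat L_a|\le4\alpha$. The expected weight of the metrics that store a value is therefore at least $3/4$.

Hence each batch multiplies $\Phi=\sum_a2^{-k_a}$ by at most $5/8$ in expectation. By Markov's inequality, the probability that some $k_a$ ends at or below $B/2$ is at most $M(5/8)^B2^{B/2}\le Me^{-B/9}$.

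Call a batch *bad* for $a$ if $\hat L_a>\langle a,f\rangle+10\alpha$ or $\hat U_a<\langle a,f\rangle-10\alpha$. By (P1) and Chebyshev's inequality, this has conditional probability at most $1/50$. The probability that some metric has at least $B/4$ bad batches is at most $M2^B50^{-B/4}\le Me^{-B/9}$.

These two events have total probability at most $\delta$. Outside them, more than half of the stored values of each metric come from batches that are not bad. Those values are within $18\alpha=90\epsilon$ of the truth, and so is the median. ∎

### A.3 SHORT DESCRIPTIONS

**Proof of Lemma 3.** Take independent copies $(g^1,S^1),\dots,(g^T,S^T)$, the first being $(g,S)$. Put $m=\mathbb Eg$ and define, coordinatewise,

$$g^+=\max_{j\ge2}g^j,\qquad g^-=\min_{j\ge2}g^j,\qquad w=\tfrac12\Big(\max_{j\ge1}g^j+\min_{j\ge1}g^j\Big).$$

Set $c=\mathbb E(g^++g^-)$ and $\phi=\mathbb E[\operatorname{med}(g,g^+,g^-)\mid g]$. Both $w$ and $\phi$ lie in $\mathcal F$. We will use

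$$\mathbb E\max_j\,(g^j_i-m_i)^2\le T\sigma^2. \tag{3}$$

For each finite subset of $\mathcal F$ of width at most $\gamma$, fix a partition into at most $e^{D\gamma^2}$ parts of $\|\cdot\|$-diameter at most $2t$. The covering property provides one.

Let $\mathbf S=(S^1,\dots,S^T)$. Changing each $g^j$ by at most $\gamma$ in $\|\cdot\|_\infty$ changes $w$ by at most $\gamma$. The support of $w$ given $\mathbf S$ therefore has width at most $\gamma$, and we use its fixed partition. Define

$$V=\mathbb E[\,w\mid\mathbf S,\ \text{the part containing }w\,].$$

Then $V\in\mathcal F$, $\|V-w\|\le2t$, and $\|V-w\|_\infty\le\gamma$. Permuting $\mathbf S$ does not change the conditional law of $w$, so $V$ is a symmetric function of the $T$ copies.

*(a)* Three numbers sum to their maximum plus their minimum plus their median. Hence

$$g+g^++g^-=2w+\operatorname{med}(g,g^+,g^-).$$

Conditioning on $(g,S)$ gives $g+c=2\,\mathbb E[w\mid g,S]+\phi$. Now use $\|V-w\|\le2t$.

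*(b)* Each $\phi_i$ is a 1-Lipschitz function of $g_i$, so $\operatorname{Var}\phi_i\le\sigma^2$. Also $\mathbb Eg^-_i\le\phi_i\le\mathbb Eg^+_i$, and by (3) this interval has length at most $2\sigma\sqrt T$.

Again by (3), $\operatorname{Var}V_i\le\operatorname{Var}w_i\le T\sigma^2$. The variables $\mathbb E[V_i\mid g^j,S^j]-\mathbb EV_i$ are the projections of $V_i-\mathbb EV_i$ onto $T$ mutually orthogonal subspaces. By symmetry, each has variance $\operatorname{Var}\psi_i$. Bessel's inequality gives $T\operatorname{Var}\psi_i\le T\sigma^2$.

*(c)* Given $\mathbf S$, the $g^j$ are independent and $V$ takes at most $e^{D\gamma^2}$ values. Thus

$$\sum_jI(V;g^j\mid\mathbf S)\le I(V;g^1,\dots,g^T\mid\mathbf S)\le D\gamma^2.$$

The terms of the sum are equal by symmetry. Since $(S^2,\dots,S^T)$ is independent of $(g,S)$, we get $I(V;g\mid S)\le I(V;g\mid\mathbf S)\le D\gamma^2/T$.

*(d)* Replacing $g^2,\dots,g^T$ by $m$ turns $w$ into $(g+m)/2$. Therefore

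$$|V_i-(g_i+m_i)/2|\le\gamma+\max_{j\ge2}|g^j_i-m_i|.$$

The last term is independent of $(g,S)$, so (3) gives the claim. ∎

**Proof of Lemma 4.** Apply Lemma 3 with constant $S$, $\gamma=1$, and $T=\lfloor\Lambda^2\rfloor\ge D\Lambda$. Then $\sigma_0\sqrt T\le\Lambda^{-1/2}\le t$ and $I(V;g)\le1/\Lambda\le t^2$. By (a),

$$\|g-\mathbb Eg\|\le8t+\|\phi-\mathbb E\phi\|_\infty+2\|\psi-\mathbb E\psi\|_\infty.$$

The middle term is at most $2t$ by (b). Since $V\in[0,1]^N$, the quantity $\|\psi-\mathbb E\psi\|_\infty$ is at most the total variation distance between the law of $V$ given $g$ and the law of $V$. By the inequalities of Pinsker and Jensen, its expectation is at most $\sqrt{I(V;g)/2}\le t$. ∎

**Proof of Lemma 5.** Let $\tau=R\sigma$ and $J_1=\lceil128K^2\rceil$. Let $J_2$ be the least odd integer that is at least $6\log_2\Lambda$. We construct pairs $(g^{(k)},S^{(k)})$ with three properties:

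1. $g^{(k)}\in\mathcal F$ is a function of $(g,S^{(k)})$.
2. $\operatorname{spr}(g^{(k)})\le(k+1)\sigma$.
3. Given $S^{(k)}$, the values of $g^{(k)}$ have width at most $K^{-k}$.

Start with $g^{(0)}=g$ and constant $S^{(0)}$. At stage $k$, write $\gamma=K^{-k}$ and $\gamma'=\gamma/K$.

*Last stage.* Stop if $\gamma'<3\tau$. This happens by stage $R-1$, because $K^{-R}=\sigma_0\le\tau$. In particular, $(k+1)\sigma\le\tau$ at every stage. For each value of $S^{(k)}$, cover the possible values of $g^{(k)}$ using the covering property. Let $\hat g^{(k)}$ be the center of a ball containing $g^{(k)}$, and put $Z=(S^{(k)},\hat g^{(k)})$. Then $\|g^{(k)}-\hat g^{(k)}\|\le t$ and

$$I(Z;g)-I(S^{(k)};g)\le D\gamma^2\le9DK^2\tau^2.$$

*Other stages.* If $\gamma'\ge3\tau$, let $T=\lfloor\gamma'^2/(4\tau^2)\rfloor$. Then $T\ge2$, $T\ge\gamma'^2/(8\tau^2)$, and $2\tau\sqrt T\le\gamma'$. Apply Lemma 3 to $(g^{(k)},S^{(k)})$ with spread bound $(k+1)\sigma$, obtaining $c^{(k)},\phi,V,\psi$.

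Using fresh randomness, draw $J_1J_2$ independent samples from the law of $V$ given $(g^{(k)},S^{(k)})$. Append them to $S^{(k)}$ to form $S^{(k+1)}$. They depend on $g$ only through $(g^{(k)},S^{(k)})$. Conditional independence and (c) give

$$I(S^{(k+1)};g)-I(S^{(k)};g)\le J_1J_2\,I(V;g^{(k)}\mid S^{(k)})\le8J_1J_2DK^2\tau^2.$$

Split the samples into $J_2$ groups of size $J_1$, and let $Y\in\mathcal F$ be the coordinatewise median of the group means. Define

$$\psi'=\operatorname{med}(\psi,\ Y-\gamma'/2,\ Y+\gamma'/2),\qquad g^{(k+1)}=(\phi+2\psi')/3.$$

The vector $\psi'$ satisfies the inequalities of Definition 3 and lies coordinatewise between $\psi$ and $Y$. So $\psi'\in\mathcal F$, and property 1 holds. Given $S^{(k+1)}$, the values of $\phi$ and of $\psi'$ each have width at most $\gamma'$, so property 3 holds.

Now condition on $(g^{(k)},S^{(k)})$, which fixes $\psi$. By (d), each sample has spread at most $2\gamma$. In a given coordinate, a group mean is more than $\gamma'/2$ from $\psi_i$ with probability at most $16K^2/J_1\le1/8$. Hence

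$$\mathbb E(\psi'_i-\psi_i)^2\le\Pr[\psi_i'\ne\psi_i]\le2^{J_2}8^{-J_2/2}\le\sigma_0^2. \tag{4}$$

Under this conditioning, $\psi'$ has spread at most $\sigma_0$, and its mean is within $\sigma_0\le t$ of $\psi$ in $\|\cdot\|_\infty$. Lemma 4 gives $\mathbb E\|\psi'-\psi\|\le13t$.

Remove the conditioning. Property 2 follows from (b), (4), and the triangle inequality for standard deviations. From (a),

$$\mathbb E\|g^{(k)}+c^{(k)}-3g^{(k+1)}\|\le4t+26t=30t.$$

*Decoding.* Working back from the last stage, set $\hat g^{(k)}=3\hat g^{(k+1)}-c^{(k)}$, and let $\hat g=\hat g^{(0)}$. The errors $e_k=\mathbb E\|g^{(k)}-\hat g^{(k)}\|$ satisfy $e_k+15t\le3(e_{k+1}+15t)$. Therefore $e_0\le16\cdot3^{R-1}t\le6\cdot3^Rt$. Summing the information over at most $R$ stages proves the lemma with $\Gamma=9R^3J_1J_2DK^2$. ∎

### A.4 THE MAIN THEOREM

**Proof of Lemma 6.** Suppose cell $i$ is annotated at history $h$, with result $y$. By Pinsker's inequality, the information between $Z$ and $y$ given this history is

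$$\mathbb E\big[\mathrm{kl}(\mathbb E[f_i\mid Z,h],\ \mathbb E[f_i\mid h])\ \big|\ h\big]\ \ge\ 2\sigma^2.$$

Let $\nu$ be the number of annotations, and let $h_n$ be the history after $\min(\nu,n)$ of them. The chain rule and data processing give

$$2\sigma^2\,\mathbb E\min(\nu,n)\le I(Z;h_n)\le I(Z;f).$$

Let $n\to\infty$. ∎

**Proof of Theorem 2.** The lower bound is Lemma 1. For the upper bound, fix a finitely supported prior and run Algorithm 2.

*Cost.* Given the history at the start of round $r$, the surrogate $f^{(r)}$ takes finitely many values in $\mathcal F$ and has spread at most $K^{-r}$. This is trivial for $r=0$. For later rounds it follows from convexity and the stopping rule. So Lemma 5 applies, and given that history,

$$I(Z;f)\le I(Z;f^{(r)})\le\Gamma K^{-2r}.$$

By Lemma 6, the round uses at most $\Gamma K^2/2$ annotations in expectation.

*Error.* Let $\eta_r=\mathbb E\|f-f^{(r)}\|$, so $\eta_0=0$. The vector $\hat g$ supplied by Lemma 5 in round $r$ satisfies $\mathbb E\|f-\hat g\|\le\eta_r+6\cdot3^Rt$. It is a function of $(Z,h)$, so at the end of the round $f^{(r+1)}-\hat g=\mathbb E[f-\hat g\mid Z,h]$. Jensen's inequality and the triangle inequality give

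$$\eta_{r+1}\le2(\eta_r+6\cdot3^Rt),\qquad\text{and hence}\qquad \eta_R\le12(6^R-3^R)t.$$

Given the final history, $f^{(R)}$ has spread at most $\sigma_0$ and mean $\mathbb E[f\mid h]$. By Lemma 4, replacing it with this mean adds at most $12t$ to the expected error. Rounding the output to a fixed finite $t$-net of $\mathcal F$ adds at most $t$. The total expected error is at most $12\cdot6^Rt$.

*Removing the prior.* Allow at most $q=\lfloor10R\Gamma K^2\rfloor$ annotations, and output an arbitrary net point if more are requested. By Markov's inequality for the cost and for the error, the error exceeds $240\cdot6^Rt$ with probability at most $1/20+1/20$.

There are finitely many deterministic strategies with at most $q$ annotations and outputs in the net. For every finite $G\subseteq\mathcal F$, von Neumann's minimax theorem therefore gives a mixture of them that fails with probability at most $1/10$ on each $f\in G$. For each $f$, the mixtures with this property form a closed subset of a simplex. By compactness, one mixture works for all $f\in\mathcal F$.

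Since $q=O(R^4DK^6\ln\Lambda)$, this proves (1). Taking $R=\lceil10/\theta\rceil$ and $t=\epsilon/(240\cdot6^R)$ gives the first statement, as $D(\cdot)$ is non-increasing. ∎

### A.5 TIGHTNESS

**Proof of Theorem 3.** Let $b$ be a large even integer. For levels $r=1,\dots,R$, put $T_r=b^{r-1}$ and $k_r=b^{R+1-r}$, so that $T_rk_r=b^R$. Define $\ell_R=2^{k_R}$ and $\ell_r=2^{k_r}T_{r+1}\ell_{r+1}$ for $r<R$. Then $\ln(T_r\ell_r)=O_R(k_r)$.

Level $r$ has $T_r$ chains of $\ell_r+1$ cells, and $f$ is non-increasing along each chain. A *node* is a pair of consecutive cells, and its *drop* is the decrease of $f$ between them. For $r<R$, divide the nodes of each chain into $2^{k_r}$ equal consecutive *blocks*. Fix a bijection from each block to the set of all nodes at level $r+1$, and call the image of a node its *parent*.

Each level-1 node starts a path of $R$ nodes by following parents. The sum of their drops, divided by $2R$, is a metric. We also add one isolated cell whose precision is a metric, so that $\mathcal A$ contains a probability vector.

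*Upper bound on $D$.* Call a node *heavy* if its drop is at least $1/R$. A chain has at most $R$ heavy nodes. Record each heavy node that has a heavy proper descendant, with its drop rounded down to a multiple of $1/R$. Record the isolated cell's value with the same rounding.

On any path, at most one heavy node is unrecorded. The record therefore confines each metric to an interval of length $1/R$, and members of a $(2/R)$-separated set have distinct records. At level $r$, at most $R\sum_{r'<r}T_{r'}\le2RT_r/b$ nodes are recorded, each taking $O_R(k_r)$ nats. The logarithm of the number of records is thus $O_R(b^{R-1})$. Since a separated set has width at least $2/R$, the bound on $D(2/R)$ follows.

*Lower bound on $Q$.* We use $0/1$ vectors with one *active* node, of drop $1$, in each chain, and value $0$ at the isolated cell. Annotations are then deterministic. In the *null* instance, the active nodes are independent and uniform. Independently choose a uniform chain $j_r$ at each level. To obtain the *planted* instance, for $r=R-1,\dots,1$ move the active node of $j_r$ within its block so that its parent is the current active node of $j_{r+1}$. The planted path has metric value $1/2$.

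An active node outside the planted path is uniform in its chain and independent of the other active nodes. Each of its proper ancestors is uniform on its level, and so is active with probability at most $2^{-b}$. There are $O(b^{R-1})$ chains. Hence, with probability $1-o(1)$, every path containing two active nodes ends in chain $j_R$.

If all estimates are within $1/10$, the path with the largest estimate has value at least $3/10>1/(2R)$, so it contains two active nodes. An optimal algorithm, with $q=Q(1/10)$ annotations, thus identifies $j_R$ on the planted instance with probability at least $9/10-o(1)$.

Run it with the same coins on the null instance. This run is independent of $j_1,\dots,j_R$, so it names $j_R$ with probability $1/T_R$. Say that it *hits* a chain at level $r<R$ if it annotates a cell strictly inside the block containing that chain's active node. The two runs agree unless one of $j_1,\dots,j_{R-1}$ is hit.

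Fix a chain at level $r$, the coins, and the values on all other chains. The first $k_r/2$ annotations in this chain follow a binary decision tree involving fewer than $2^{k_r/2}$ cells. They hit the chain with probability at most $2^{-k_r/2}$. In any run, at most $2q/k_r$ chains at level $r$ receive more than $k_r/2$ annotations. Thus $j_r$ is hit with probability at most $2^{-k_r/2}+2q/b^R$. It follows that

$$9/10-o(1)\le1/T_R+2Rq/b^R,$$

so $q=\Omega_R(b^R)$.

Finally, if $\theta\le1/R$ and $C_\theta\le R/20$, Theorem 2 would give $q=O_R(b^{(R-1)(1+1/R)})=o(b^R)$, a contradiction. ∎

### A.6 APPLICATIONS

**Proof of Corollary 1.** Every $0/1$ vector in $\mathcal F$ is realized by a labeling. A yes/no answer carries at most $\ln2$ nats. The Fano argument of Lemma 1 therefore shows that at least $0.42\,H(3\epsilon)/\ln2\ge H(3\epsilon)/2$ questions are needed.

For the upper bound, let $0<u\le1/5$. Each $f\in\mathcal F$ is within $u$, in $\|\cdot\|_\infty$, of

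$$u\sum_{k=1}^{\lfloor1/u\rfloor}\mathbf 1[f\ge ku].$$

Every indicator here is a $0/1$ vector in $\mathcal F$. Replace each by a nearest member of a fixed maximal $u$-separated set of such vectors. This changes the displayed vector by at most $u$ in $\|\cdot\|$. Hence $e^{H(u)/u}$ balls of radius $2u$ cover $\mathcal F$, and $D(5u)\le H(u)/(25u^3)$. Apply Theorem 2, annotating a uniformly drawn item of each requested cell. ∎

**Proof of Corollary 2.** Fix $t\le1/2$. A $t$-separated set has width between $t$ and $1$. Thus $D(t)$ is within a constant factor of the logarithm of the size of the largest such set.

Let $W(m)$ be the logarithm of the number of down-sets of $[m]^d$. For $d=1$, $W(m)=\ln(m+1)$. For $d\ge2$, $W(m)=\Theta(m^{d-1})$. Indeed, each of the $m^{d-2}$ two-dimensional slices has at most $4^m$ down-sets. In the other direction, some level of the coordinate sum is an antichain of size at least $m^{d-1}/d$, and its subsets generate distinct down-sets. By Theorem 2, it suffices to bound $D(t)$ on both sides by constant multiples of $W(m)$ for values $m=\Theta(\log n)$.

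*Upper bound.* We use geometric spacing, as in Birgé (1987) and PAULA. Extend $f$ to $(0,n]^d$ by rounding coordinates up, and view a down-set $E$ as a union of unit cubes. Choose $\beta>1$ with $\beta^{-d}=1-t/3$. Let $f^-(y)$ be the value of $f$ after rounding each coordinate of $y$ up to the set $\{\min(\beta^j,n):j\ge0\}$, which has $m=O(\log n)$ elements.

We have $f^-(y)\le f(y)\le f^-(y/\beta)$ and $E/\beta\subseteq E$. Therefore

$$\int_Ef\ \ge\ \int_Ef^-\ \ge\ \int_{E/\beta}f^-\ \ge\ (1-t/3)\int_Ef.$$

The values of $f$ on the geometric grid, rounded down to multiples of $t/3$, thus confine every metric to an interval of length $2t/3$. These rounded values are specified by at most $3/t$ down-sets of $[m]^d$. Hence $D(t)=O(W(m))$.

*Lower bound.* Put $b=4d$ and $m=\lfloor\log_bn\rfloor$. For $j\in[m]^d$, consider the block $\prod_k(b^{j_k-1},b^{j_k}]$ and the box $\prod_k(0,b^{j_k}]$. The block occupies at least $1-d/b=3/4$ of the box.

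For a down-set $E\subseteq[m]^d$, let $f_E\in\mathcal F$ be the indicator of the union of the boxes with $j\in E$. If $j\in E\setminus E'$, then $f_{E'}$ vanishes on block $j$. Box $j$ therefore has precision $1$ under $f_E$ and at most $1/4$ under $f_{E'}$. The vectors $f_E$ are $t$-separated, so $D(t)\ge W(m)$. ∎
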